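# When is the WASP the posterior? Four error rates for barycenters of subset posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein posterior (WASP) replaces the posterior given $n$ observations by the barycenter of $K$ powered subset posteriors. Its definition leaves the metric on the parameter space free. We ask for which models, priors and metrics the WASP equals the posterior, and how far away it is otherwise. For smooth parametric models of any dimension and any Riemannian metric, there are only four answers. With $K$ fixed, the Wasserstein distance between the two measures has order $n^{-1}$, $n^{-3/2}$ or $n^{-2}$, or else it is zero apart from the effect of truncating the parameter space. Beating $n^{-1}$ requires an exponential family with a Euclidean metric on its mean parameter. Beating $n^{-3/2}$ requires an orthogonal product of normal and gamma families. Beating $n^{-2}$ requires a conjugate prior as well. We find the limit law of the error in each case, and our expansions allow $K$ to grow like any power of the subset size.

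## 1 Introduction

Divide-and-conquer Bayesian methods split $n=Km$ observations into $K$ subsets of size $m$, analyze each subset separately, and merge the results. Srivastava, Cevher, Tran-Dinh and Dunson [16] raise each subset likelihood to the power $K$, as in [13], and merge the resulting posteriors through their Wasserstein barycenter [1]. The true posterior is also an average of these measures, namely their normalized geometric mean. The WASP therefore substitutes one notion of average for another.

This article determines the error of that substitution. Since [16] asks only that the parameter space be a metric space, one might hope that a well-chosen metric and prior make the two averages agree. We show that this is possible only for normal means and gamma scales. We also show that there is no gradual approach to exactness: if the error is $o_P(n^{-2})$ at every parameter value, then it is smaller than every power of $n$.

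Earlier work on this error falls into three groups. The first gives contraction rates for the WASP [17; 18]. The second bounds its distance from the posterior. Li, Srivastava and Dunson [10] obtain $o_P(m^{-1/2})$ for scalar linear functionals, and $o_P(n^{-1/2})$ if the maximum likelihood estimator (MLE) is unbiased. Joint bounds are available for linear models [17] and under a location-scatter assumption [15]. The third group compares averaged subset MLEs with the full MLE [21; 12]. Closest to us, Liu and Ihler [12] relate this difference to statistical curvature [7], and note that it vanishes for the mean parameter of an exponential family. Our $n^{-1}$ term is the posterior counterpart of their result. To our knowledge, the two faster rates, their limit laws and the classification are new.

The proofs adapt several existing ideas. We average transport maps as in [1; 2], but start them at the true posterior. We control the barycenter through strongly convex dual potentials, as in [8; 5]; general stability bounds such as [4] are of Hölder type and too coarse here. Our maps are a multivariate version of Johnson's expansion of posterior quantiles [9]. The normal and gamma families also appear in Lindley's comparison of fiducial and posterior distributions [11], and our condition on the prior is related to the characterization of conjugacy by linear posterior means [6].

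## 2 Preliminaries

We fix notation, define the error of the WASP, and state the regularity assumptions.

### 2.1 Notations

The parameter space $\Theta\subset\mathbb R^D$ is open and connected. The data are i.i.d. with density $p(x\mid\theta_0)$, and $\ell_x(\theta)=\log p(x\mid\theta)$. The Fisher information is $I(\theta)$, and $V=I^{-1}$. We write $\partial_h$ for the derivative in direction $h$, $\partial T$ for a Jacobian, $\#$ for push-forward, and $\operatorname{ave}$ for $K^{-1}\sum_{k=1}^K$.

Throughout, $m\to\infty$ and $2\le K\le m^{C}$ for some constant $C$. We set $\varepsilon=n^{-1/2}$. A quantity is $\tilde O(a)$ if it is $O_P(am^\delta)$ for every $\delta>0$, uniformly in the subset index $k$. It is *negligible* if it is $O_P(m^{-q})$ for every $q$.

### 2.2 Subset posteriors and their barycenter

For $1\le k\le K$, let $L_k$ be the mean of $\ell_{X_i}$ over subset $k$, and let $L_0=\operatorname{ave}L_k$. Given a prior density $\pi$, define

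$$\Pi_k(d\theta)\propto e^{nL_k(\theta)}\pi(\theta)\,d\theta,\qquad k=0,\dots,K.$$

Thus $\Pi_0$ is the full posterior and $\Pi_1,\dots,\Pi_K$ are the powered subset posteriors. Let $W_2$ be the Wasserstein distance for a metric $d$ on $\Theta$. The WASP and its error are

$$\overline\Pi_n\in\operatorname*{argmin}_\nu\ \operatorname{ave}W_2^2(\nu,\Pi_k),\qquad \Delta_n=W_2(\overline\Pi_n,\Pi_0).$$

If the infimum is not attained, any measure whose objective is within $e^{-m}$ of it may be used.

### 2.3 Assumptions

The model, $\pi$ and $d$ do not depend on $n$. We assume the following at every $\theta_0$.

(A1) The metric $d$ induces the usual topology, and it coincides locally with the geodesic distance of a smooth Riemannian metric $g$.

(A2) The model is identifiable, $p>0$, $\ell_x$ is smooth, and $I$ is positive definite. For some neighborhood $\mathcal U$ of $\theta_0$, all multi-indices $\alpha\ne0$ and all $r$,

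$$\int \sup_{\mathcal U}p(x\mid\theta)\,\Big(1+\sup_{\mathcal U}|\partial^\alpha\ell_x|\Big)^r dx<\infty,$$

where $dx$ is the dominating measure.

(A3) The prior density is smooth and positive. It may be improper.

(A4) The $\Pi_k$ are proper with probability tending to one. For every neighborhood $\mathcal U$ of $\theta_0$, $\max_{0\le k\le K}\int_{\mathcal U^c}d^2(\theta,\theta_0)\,d\Pi_k$ is negligible.

Assumption (A1) covers the Euclidean distance in any smooth parametrization, and the Fisher–Rao distance. Assumption (A2) permits differentiation under the integral sign. Assumption (A4) holds for a proper prior with a finite second moment under a Wald-type condition: for each $\mathcal U$ there is $c>0$ such that $P\{\sup_{\mathcal U^c}L_1>L_1(\theta_0)-c\}$ decays faster than every power of $m$. Indeed, with probability tending to one, all $L_k$ exceed $L_k(\theta_0)-c/2$ on a fixed small ball, so the integrals are $O_P(e^{-cn/2})$.

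## 3 Contributions and main results

We first expand the error in terms of orders $m^{-1},\ \varepsilon m^{-1},\ \varepsilon^2m^{-1},\dots$. We then identify when each of the first three terms vanishes, and show that nothing remains once all three do. The proofs are in the supplementary materials, after the references.

### 3.1 An expansion of the error

**Lemma 3.1** *Let $\mathcal B\subset\mathbb R^D$ be a closed ball. Let $c(u,v)=\|u-v\|^2+R(u,v)$ be continuous on $\mathcal B^2$, with $R$ $\lambda$-Lipschitz in $u$. Let $T_k=\nabla\varphi_k$ be smooth maps of $\mathbb R^D$ with $\|\partial T_k-\mathrm{Id}\|_{\rm op}\le\delta\le1/4$ everywhere. Let $\rho$ and all $T_k\#\rho$ be probability measures on $\mathcal B$, and put*

$$\bar T=\operatorname{ave}T_k,\qquad s=\|\bar T-\mathrm{id}\|_{L^2(\rho)}.$$

*Let $F(\nu)$ be the average of the optimal $c$-transport costs from $\nu$ to $T_k\#\rho$. If $\nu$ is supported in $\mathcal B$ and $F(\nu)\le F(\bar T\#\rho)+\tau^2$, then the Euclidean Wasserstein distance from $\nu$ to $\rho$ differs from $s$ by at most $C_0(\delta s+\lambda+\tau)$, where $C_0$ is an absolute constant.*

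The term $\delta s$ is a relative error. The lemma therefore stays sharp however much cancellation occurs when the maps are averaged.

To construct the maps, fix an integer $J\ge1$. Let $\gamma=(H,p_1,\dots,p_J)$ consist of a positive definite matrix and polynomials with $\deg p_j\le j+2$. Write

$$\Psi_\gamma(z,\varepsilon)=\tfrac12z^THz-\sum_{j=1}^J\varepsilon^jp_j(z).$$

**Lemma 3.2** *Given $\gamma$ and $\gamma'$, let $A$ be the positive definite solution of $AH'A=H$. There are unique polynomials $\Phi_1,\dots,\Phi_J$ without constant terms such that, for $\Phi=\frac12z^TAz+\sum_j\varepsilon^j\Phi_j$, the Taylor coefficients in $\varepsilon$ of*

$$\Psi_{\gamma'}(\nabla\Phi,\varepsilon)-\log\det\nabla^2\Phi-\Psi_\gamma(z,\varepsilon)\tag{1}$$

*up to order $J$ do not depend on $z$. Their degrees are bounded in terms of $J$, and their coefficients are smooth in $(\gamma,\gamma')$. If $\gamma=\gamma'$, then $A=\mathrm{Id}$ and all $\Phi_j=0$.*

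Now use normal coordinates for $g$ at $\theta_0$, and let $\pi$ denote the prior density in these coordinates. Let $\hat\theta_k$ maximize $L_k$ near $\theta_0$. Define $\gamma_k$ by

$$H_k=-\nabla^2L_k(\hat\theta_k),\qquad p_{k,j}(z)=\frac{\partial_z^{j+2}L_k(\hat\theta_k)}{(j+2)!}+\frac{\partial_z^{j}\log\pi(\hat\theta_k)}{j!}.$$

Let $A_k$ and $\Phi_{k,j}$ be given by Lemma 3.2 for the pair $(\gamma_0,\gamma_k)$. Put $z=(\theta-\hat\theta_0)/\varepsilon$, and let $\rho$ be $\Pi_0$ conditioned on $\|z\|\le\log n$.

**Proposition 3.1** *Assume (A1)–(A4), and define*

$$\mathcal E(z)=(\operatorname{ave}\hat\theta_k-\hat\theta_0)+\varepsilon\operatorname{ave}(A_k-\mathrm{Id})z+\sum_{j=1}^J\varepsilon^{j+1}\operatorname{ave}\nabla\Phi_{k,j}(z).\tag{2}$$

*The term carrying $\varepsilon^i$ is $\tilde O(\varepsilon^i/m)$, uniformly on $\|z\|\le\log n$. Moreover,*

$$\Delta_n=\{1+\tilde O(m^{-1/2})\}\,\|\mathcal E\|_{L^2(\rho)}+\tilde O(\lambda_m+\varepsilon^{J/4}),$$

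*where $\lambda_m=0$ if $g$ is Euclidean near $\theta_0$, and $\lambda_m=m^{-3/2}$ otherwise.*

The first term of (2) is an error of location, and the second is an error of spread. Skewness and the prior enter through the third.

### 3.2 The four types

**Definition 3.1** *Consider three nested conditions on the model, metric and prior.*

*(C1) There are global coordinates in which $g$ is Euclidean and*

$$p(x\mid\theta)=p_0(x)\exp\{\eta(\theta)\cdot t(x)-\psi(\theta)\},\qquad E_\theta\,t(X)=\theta.$$

*(C2) These coordinates can be chosen so that, for some $0\le D_0\le D$, the vector $(t^1,\dots,t^{D_0})$ is normal with a fixed covariance $\Sigma$, each $t^j$ with $j>D_0$ is gamma with a fixed shape $\kappa_j$, and these blocks are independent.*

*(C3) In such coordinates, for constants $a_j,b_j$ and a polynomial $q$ of degree at most two,*

$$\pi(\theta)\propto e^{q(\theta^1,\dots,\theta^{D_0})}\prod_{j>D_0}(\theta^j)^{a_j}e^{-b_j/\theta^j}.$$

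*The triple has type $j\in\{1,2,3\}$ if (C$j$) is the first condition that fails. It has type 4 if all three hold.*

Superscripts here denote coordinates. To describe the limits, define

$$Y_x=V\nabla\ell_x,\qquad N_xh=\nabla^g_hY_x+h,\qquad \xi(x)=(Y_x,N_x)\big|_{\theta_0},$$

where $\nabla^g$ is the Levi-Civita connection of $g$. The vector $\xi(X)$ has mean zero. Let $\xi_k$ be $m^{-1/2}$ times its sum over subset $k$. Let $Z_1,Z_2,\dots$ be independent centered Gaussian vectors with the covariance of $\xi(X)$.

Under (C1), we have $V=\operatorname{Cov}t(X)$, $Y_x=t(x)-\theta$ and $N_x=0$, and we identify $\xi$ with its first component. In this case let $A(\theta,\theta')$ be the positive definite solution of $AV(\theta)A=V(\theta')$. Define three quadratic maps:

$$\begin{aligned}
Q_1(y,N)&=Ny-\tfrac12\Lambda(y)y,\qquad \Lambda(y)=E[(\partial_y\ell_X)N_X],\\
Q_2(h)&=\tfrac12\{\partial_h^2A(\theta_0,\cdot)\}(\theta_0)\,V(\theta_0)^{1/2},\\
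Q_3(h)&=\tfrac12\,\partial_h^2(V\nabla\log\pi)(\theta_0).
\end{aligned}$$

Vectors are measured in the norm of $g$ at $\theta_0$, and matrices in the Frobenius norm.

**Proposition 3.2** *Under (A1)–(A4), a triple of type $j\le3$ satisfies*

$$K^{-1}n^{(j+1)/2}\Delta_n=\|\operatorname{ave}Q_j(\xi_k-\bar\xi)\|+\tilde O(m^{-1/2}),\qquad\bar\xi=\operatorname{ave}\xi_k.$$

**Proposition 3.3** *For a triple of type $j\le3$, the set $\Theta_j$ of parameters $\theta_0$ at which $Q_j(Z_1)$ is not almost surely zero is open and nonempty. If $\ell_x$, $I$, $g$ and $\pi$ are real analytic, its complement is Lebesgue null.*

Proposition 3.3 is the rigidity step: a leading term can vanish everywhere only if the next condition in Definition 3.1 holds. Together, the two propositions give the main result.

**Theorem 3.1** *Assume (A1)–(A4).*

*(a) For type $j\le3$ and fixed $K\ge2$, at every $\theta_0$,*

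$$n^{(j+1)/2}\Delta_n\ \xrightarrow{d}\ \Big\|\sum_{k=1}^KQ_j(Z_k-\bar Z)\Big\|,\qquad \bar Z=\operatorname{ave}Z_k.$$

*The limit is almost surely positive for $\theta_0\in\Theta_j$.*

*(b) For type $j\le3$ and $K\to\infty$, $K^{-1}n^{(j+1)/2}\Delta_n\to\|EQ_j(Z_1)\|$ in probability. If also $\theta_0\in\Theta_j$ and $K\le m^{1-\delta}$ for some $\delta>0$, then $K^{-1/2}n^{(j+1)/2}\Delta_n$ is bounded away from zero in probability.*

*(c) For type 4, $\Delta_n$ is negligible. If $\Theta=\mathbb R^{D_0}\times(0,\infty)^{D-D_0}$ and $d$ is Euclidean, then $\overline\Pi_n=\Pi_0$ for all $m$, all $K$, and all data for which the $\Pi_k$ are proper with finite second moments.*

**Corollary 3.1** *Fix $K\ge2$. Then $\Delta_n=o_P(n^{-2})$ at every $\theta_0$ if and only if (C1)–(C3) hold. In particular, these conditions are necessary for the WASP to equal the posterior almost surely for infinitely many $m$.*

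For type 1, $EQ_1(Z_1)=\frac12E[N_XY_X]$. When this vector is nonzero, $\Delta_n=o_P(n^{-1/2})$ holds exactly when $K=o(\sqrt n)$. For types 2 and 3, the error relative to the posterior width $n^{-1/2}$ is $O_P(1/m)$ and $O_P(1/(m\sqrt n))$ respectively, for every $K$ that we allow.

## 4 Examples

Under (C1) with $D=1$, write $\sigma=V^{1/2}$. The limits in Theorem 3.1(a) for types 2 and 3 become

$$\tfrac12V|\sigma''|\,\chi^2_{K-1}\qquad\text{and}\qquad\tfrac12V\,|(V\pi'/\pi)''|\,\chi^2_{K-1}.$$

The table uses the Euclidean metric in the stated parameter. "Any" means any smooth, positive, proper prior with a finite second moment. The two chi-squared variables in the first row are independent.

| Model and parameter | Prior | Scaled error | Limit |
|---|---|---|---|
| Cauchy, location | any | $n\Delta_n$ | $(5\chi^2_1\chi^2_{K-1})^{1/2}$ |
| Exponential, rate | any | $n\Delta_n$ | $\theta_0\,\chi^2_{K-1}$ |
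| Poisson, mean | any | $n^{3/2}\Delta_n$ | $\chi^2_{K-1}/(8\sqrt{\theta_0})$ |
| Bernoulli, mean | any | $n^{3/2}\Delta_n$ | $\chi^2_{K-1}/(8\sqrt{\theta_0(1-\theta_0)})$ |
| Exponential, mean | $e^{-\theta}$ | $n^2\Delta_n$ | $\theta_0^2\,\chi^2_{K-1}$ |
| Exponential, mean | inverse gamma | $\Delta_n$ | identically $0$ |

The Poisson row includes conjugate gamma priors, so a linear posterior mean is not enough for exactness. For a normal model with unknown mean and variance, the statistic $(X,X^2)$ lies on a parabola and (C2) fails. No prior or Riemannian metric then beats $n^{-3/2}$ at every parameter.

The invariant Fisher–Rao metric does not help either. With $g=I$, condition (C1) forces $V=\mathrm{Id}$. This metric therefore gives type 1 for every model other than normal location.

## 5 Discussion

The error of the WASP has three possible leading terms. They come from averaging the subset MLEs, from averaging their spreads, and from the prior. Removing all three leaves only conjugate products of normal and gamma families.

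Our results concern the barycenter of the exact subset posteriors, with equal weights and fixed dimension. Monte Carlo error and the discretization in the linear program of [16] are additional. We have not classified exactness at a single pair $(m,K)$, or for metrics that are non-Riemannian or depend on $n$.

## Supplementary materials

### S.1 Proof of Lemma 3.1

Put $f_k=\varphi_k-\operatorname{ave}\varphi_k+\frac12\|\cdot\|^2$. These functions average to $\frac12\|\cdot\|^2$, and their Hessians have eigenvalues in $[\frac12,\frac32]$. Let $f_k^*$ be the convex conjugate, and set

$$G_k(u,v)=f_k(u)+f_k^*(v)-u\cdot v.$$

This is the Bregman divergence of $f_k^*$ between $v$ and $\nabla f_k(u)$, so

$$\tfrac23\|v-\nabla f_k(u)\|^2\le2G_k(u,v)\le2\|v-\nabla f_k(u)\|^2.\tag{3}$$

Expanding the squares gives

$$\operatorname{ave}\|u-v_k\|^2=2\operatorname{ave}G_k(u,v_k)+\operatorname{ave}\{\|v_k\|^2-2f_k^*(v_k)\}.\tag{4}$$

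The map $T_k-\bar T$ is $2\delta$-Lipschitz, and

$$T_k(u)-\nabla f_k(\bar Tu)=(T_k-\bar T)(u)-(T_k-\bar T)(\bar Tu).$$

Hence this difference has $L^2(\rho)$ norm at most $e:=2\delta s$.

Each $T_k$ is a bijection. By gluing optimal couplings, we obtain $B\sim\nu$ and $U_k\sim\rho$ such that every pair $(B,T_kU_k)$ is $c$-optimal. Set

$$a^2=E\operatorname{ave}\|T_kU_k-\nabla f_k(B)\|^2,\qquad b^2=E\operatorname{ave}\|B-\bar TU_k\|^2.$$

Since $(\nabla f_k)^{-1}$ is 2-Lipschitz, $b\le2(a+e)$. The hypothesis on $\nu$ gives

$$E\operatorname{ave}c(B,T_kU_k)\le E\operatorname{ave}c(\bar TU_k,T_kU_k)+\tau^2.$$

The contributions of $R$ to the two sides differ by at most $\lambda b$. On the right, we may replace all $U_k$ by a single $U\sim\rho$ without changing the expectation. Apply (4) to both sides. Its last term has the same expectation on each side, so (3) yields

$$\tfrac23a^2\le2e^2+2\lambda(a+e)+\tau^2.$$

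Thus $a$ and $b$ are at most a constant times $e+\lambda+\tau$. The Euclidean Wasserstein distance from $\nu$ to $\bar T\#\rho$ is at most $b$. The distance from $\bar T\#\rho$ to $\rho$ equals $s$, because $\bar T$ is the gradient of a convex function. ∎

### S.2 Proof of Lemma 3.2

At order zero, (1) equals $-\log\det A$. For $j\ge1$, the coefficient of $\varepsilon^j$ is $\mathcal L\Phi_j$ plus a polynomial determined by $\gamma,\gamma',\Phi_1,\dots,\Phi_{j-1}$, where

$$\mathcal Lf=(H'Az)\cdot\nabla f-\operatorname{tr}(A^{-1}\nabla^2f).$$

The matrix $H'A$ is diagonalizable with positive eigenvalues. The first part of $\mathcal L$ preserves the homogeneous polynomials of each degree $i\ge1$, and its eigenvalues there are sums of $i$ eigenvalues of $H'A$. The second part lowers the degree. Hence $\mathcal L$ is invertible on polynomials of bounded degree modulo constants.

Induction now gives existence, uniqueness and the degree bounds, and Cramer's rule gives smoothness. If $\gamma=\gamma'$, then $\Phi=\frac12\|z\|^2$ is a solution, and so it is the only one. For later use, the first equation is

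$$\mathcal L\Phi_1=p_1'(Az)-p_1(z)+\text{const},\tag{5}$$

where $p_1'$ is the first polynomial of $\gamma'$. ∎

### S.3 Proof of Proposition 3.1

*Step 1: local estimates.* By (A2), Rosenthal's inequality and a union bound over $k$,

$$\partial^\alpha L_k(\theta_0)-E\partial^\alpha\ell_X(\theta_0)=\tilde O(m^{-1/2})\qquad(\alpha\neq0).$$

The same argument applies to the envelopes in (A2). So, with probability tending to one, the derivatives of orders $1,\dots,J+4$ of all $L_k$ are bounded by a constant near $\theta_0$. Consequently the $L_k$ are uniformly strongly concave on a fixed ball, and

$$\hat\theta_k-\theta_0=V(\theta_0)\nabla L_k(\theta_0)+\tilde O(1/m).$$

By Taylor's theorem, $\omega_k=(\hat\theta_k,\gamma_k)$ is a fixed affine function of the derivatives of $L_k$ at $\theta_0$, up to $\tilde O(1/m)$. Since $L_0=\operatorname{ave}L_k$,

$$\omega_k-\omega_0=\tilde O(m^{-1/2}),\qquad\operatorname{ave}\omega_k-\omega_0=\tilde O(1/m).$$

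It follows that $\operatorname{ave}f(\omega_0,\omega_k)=\tilde O(1/m)$ for every smooth $f$ that vanishes on the diagonal. With Lemma 3.2, this proves the claim about the terms of (2).

Strong concavity bounds the $\Pi_k$-mass of $\{\|\theta-\hat\theta_k\|>\frac12\varepsilon\log n\}$ inside the fixed ball by $O(e^{-c\log^2n})$. By (A4), the mass and second moment of $\Pi_k$ outside the ball of radius $\frac12\varepsilon\log n$ about $\hat\theta_k$ are therefore negligible.

*Step 2: transport maps.* Let $\chi$ be smooth and compactly supported, and equal to one near the closed unit ball. Define

$$T_k(\hat\theta_0+\varepsilon z)=\hat\theta_k+\varepsilon\nabla_z\Big\{\tfrac12z^TA_kz+\chi(z/\log n)\sum_j\varepsilon^j\Phi_{k,j}(z)\Big\}.$$

This is a gradient map with $\partial T_k=\mathrm{Id}+\tilde O(m^{-1/2})$ uniformly on $\mathbb R^D$. On the support of $\rho$, we have $\bar T-\mathrm{id}=\mathcal E$.

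Put $\nu_k=T_k\#\rho$ and $\nu_0=\rho$. The support of $\nu_k$ lies between the balls about $\hat\theta_k$ of radii $\frac12\varepsilon\log n$ and $2\varepsilon\log n$. For $\|z\|\le2\log n$, the log-density of $\Pi_k$ at $\hat\theta_k+\varepsilon z$ is

$$\text{const}-\Psi_{\gamma_k}(z,\varepsilon)+\tilde O(\varepsilon^{J+1}).$$

By change of variables and Lemma 3.2, $\log(d\nu_k/d\Pi_k)$ is constant on the support of $\nu_k$ up to $\tilde O(\varepsilon^{J+1})$. Now use Step 1 and the inequality $W_2^2(\nu,\nu')\le2\int d^2(\theta,\theta_0)\,d|\nu-\nu'|$ [20, Theorem 6.15]. They give

$$W_2(\nu_k,\Pi_k)=\tilde O(\varepsilon^{J/2}),\qquad k=0,\dots,K.\tag{6}$$

*Step 3: localizing the barycenter.* Let $F(\nu)=\operatorname{ave}W_2^2(\nu,\nu_k)$. By (6), $F^{1/2}$ differs uniformly from the square root of the WASP objective by $\tilde O(\varepsilon^{J/2})$. Also $\inf F=O_P(1)$. Hence

$$F(\overline\Pi_n)\le\inf F+\tau^2,\qquad\tau=\tilde O(\varepsilon^{J/4}).$$

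All $\nu_k$ are supported within distance $r=\tilde O(m^{-1/2})$ of $\theta_0$. Let $\mathcal B$ be the closed $d$-ball of radius $4r$ about $\theta_0$. By (A1), it is a Euclidean ball in normal coordinates. Obtain $\nu$ from $\overline\Pi_n$ by moving all mass outside $\mathcal B$ to $\theta_0$. If $u\notin\mathcal B$ and $d(v,\theta_0)\le r$, then

$$d^2(u,v)-d^2(\theta_0,v)\ge\tfrac12d^2(u,\theta_0).$$

Therefore $F(\overline\Pi_n)-F(\nu)\ge\frac12W_2^2(\overline\Pi_n,\nu)$. So $W_2(\overline\Pi_n,\nu)\le\sqrt2\,\tau$ and $F(\nu)\le\inf F+\tau^2$.

In normal coordinates centered at $\theta_0$, $g(u)=\mathrm{Id}+O(\|u\|^2)$. Thus

$$d^2(u,v)=\|u-v\|^2\{1+O(\|u\|^2+\|v\|^2)\}.$$

The function $R(u,v)=d^2(u,v)-\|u-v\|^2$ is smooth near the origin and is $O(\|u\|^4+\|v\|^4)$. It is therefore $O(r^3)$-Lipschitz on $\mathcal B^2$, and it is zero there if $g$ is Euclidean.

Apply Lemma 3.1 to $\nu$, with $\delta=\tilde O(m^{-1/2})$ and $\lambda=\tilde O(\lambda_m)$. For measures on $\mathcal B$, the Euclidean and the $d$-Wasserstein distances agree up to a factor $1+O(r^2)$. Finally, replace $\nu$ by $\overline\Pi_n$ and $\rho$ by $\Pi_0$, at a cost of $\tilde O(\varepsilon^{J/4})$. ∎

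### S.4 Proof of Proposition 3.2

Take $J=20$. Then $\varepsilon^{J/4}\le\varepsilon^2m^{-3/2}$. Note that $Kn^{-(j+1)/2}=\varepsilon^{j-1}/m$. It suffices to identify the leading term of (2) in each case.

*Type 1.* Differentiating $E_\theta Y_X=0$ gives $E_\theta[\partial Y_X+\mathrm{Id}]=0$ for all $\theta$ near $\theta_0$. At $\theta_0$ the Christoffel symbols vanish, so $\partial Y_x+\mathrm{Id}=N_x$ there. Differentiating again gives $E\,\partial_y^2Y_X=-\Lambda(y)y$ at $\theta_0$.

Let $(y_k,N_k)=m^{-1/2}\xi_k$, and let $(y_0,N_0)$ be their average. Put $h_k=\hat\theta_k-\theta_0$. Expanding the equation $(V\nabla L_k)(\hat\theta_k)=0$ gives, for $k=0,\dots,K$,

$$0=y_k-h_k+N_kh_k-\tfrac12\Lambda(h_k)h_k+\tilde O(m^{-3/2}).$$

Hence $h_k=y_k+Q_1(y_k,N_k)+\tilde O(m^{-3/2})$. Every quadratic map $Q$ satisfies

$$\operatorname{ave}Q(\xi_k)-Q(\bar\xi)=\operatorname{ave}Q(\xi_k-\bar\xi).\tag{7}$$

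So the first term of (2) is $m^{-1}\operatorname{ave}Q_1(\xi_k-\bar\xi)+\tilde O(m^{-3/2})$. All other terms are $\tilde O(m^{-3/2})$.

*Type 2.* The coordinates of (C1) are normal at every point, and $\lambda_m=0$. Differentiating $E_\theta1=1$ and $E_\theta t=\theta$ gives

$$\partial\eta=I=(\operatorname{Cov}t)^{-1},\qquad\nabla\psi=I\theta.\tag{8}$$

Thus $\hat\theta_k$ is the sample mean $t_k$ of $t(X)$ on subset $k$, and $\hat\theta_0=t_0=\operatorname{ave}t_k$. The first term of (2) is zero.

We have $A_k=A(t_0,t_k)$ and $t_k-t_0=m^{-1/2}(\xi_k-\bar\xi)$. In a Taylor expansion of $A_k$, the linear terms average to zero, which leaves

$$\operatorname{ave}(A_k-\mathrm{Id})V(\theta_0)^{1/2}=m^{-1}\operatorname{ave}Q_2(\xi_k-\bar\xi)+\tilde O(m^{-3/2}).$$

By Step 2 of S.3, $\int zz^Td\rho=V(\theta_0)+\tilde O(m^{-1/2})$. The remaining terms of (2) are $\tilde O(\varepsilon^2/m)$, and the claim follows.

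*Type 3.* Under (C2),

$$V(\theta)=\operatorname{diag}\{\Sigma,\ (\theta^j)^2/\kappa_j\},\qquad A_k=\operatorname{diag}\{\mathrm{Id},\ t_k^j/t_0^j\}.$$

Hence $\operatorname{ave}A_k=\mathrm{Id}$, and the second term of (2) is also zero. Up to a constant, with $G$ denoting the normal block,

$$L_k(\theta)=-\tfrac12(\theta^G-t_k^G)^T\Sigma^{-1}(\theta^G-t_k^G)-\sum_{j>D_0}\kappa_j\Big(\frac{t_k^j}{\theta^j}+\log\theta^j\Big).\tag{9}$$

It follows that $L_k(t_k+A_kh)-L_0(t_0+h)$ does not depend on $h$. The cubic parts of (5) therefore cancel. With $w=\nabla\log\pi$, equation (5) becomes

$$\mathcal L\Phi_{k,1}=\{A_kw(t_k)-w(t_0)\}\cdot z+\text{const}.$$

Its solution is linear. Since $V(t_k)=A_kV(t_0)A_k$, the gradient of the solution is

$$\nabla\Phi_{k,1}=(Vw)(t_k)-A_k(Vw)(t_0).$$

The average over $k$ is $m^{-1}\operatorname{ave}Q_3(\xi_k-\bar\xi)+\tilde O(m^{-3/2})$. The remaining terms of (2) are $\tilde O(\varepsilon^3/m)$. ∎

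### S.5 Proof of Proposition 3.3

For each $j$, we show that (C$j$) holds if $\Theta_j$ is empty.

**Type 1.** Write $Z_1=(y,N)$. Since $\operatorname{Cov}Y_X=V$ and $\partial_y\ell_x=y^TIY_x$, Gaussian regression gives $N=\Lambda(y)+N^\perp$, where $N^\perp$ is centered and independent of $y$. Thus

$$Q_1(Z_1)=N^\perp y+\tfrac12\Lambda(y)y.$$

In particular, $EQ_1(Z_1)=\frac12E[N_XY_X]$.

Suppose that $Q_1(Z_1)=0$ almost surely. Conditioning on the nondegenerate Gaussian vector $y$ shows that $\Lambda(y)y\equiv0$, and then that $N^\perp=0$. In normal coordinates,

$$N_xy'=V\nabla^2\ell_x\,y'-V(\partial_{y'}I)Y_x+y'.$$

Substitute this into the definition of $\Lambda$, and differentiate $I=E[\nabla\ell\,\nabla\ell^T]$. For all $v,y,y'$, the result is

$$v^TI\Lambda(y)y'=-E\big[\partial_v\ell\,(\partial_y\partial_{y'}\ell+\partial_y\ell\,\partial_{y'}\ell)\big].$$

The expectation on the right is Amari's mixture connection [3], and it is symmetric in $y,y'$. Polarization gives $\Lambda=0$, so $N=0$. Hence

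$$\Theta_1=\{\theta:E_\theta\|N_X\|^2>0\},$$

which is open.

Suppose that $\Theta_1$ is empty. Using $p>0$, continuity and a countable dense set of parameters, we may discard a null set of $x$ so that $\nabla^gY_x=-\mathrm{Id}$ on all of $\Theta$. The fields $Y_x-Y_{x'}$ are then parallel. They span each tangent space, since $\operatorname{Cov}Y_X$ is nonsingular. Parallel fields on a connected manifold have constant inner products, so there is a global parallel orthonormal frame $e_1,\dots,e_D$.

Fix $x_*$, and define $\mu(\theta)$ and $t(x)$ by

$$Y_{x_*}=-\sum_i\mu^ie_i,\qquad Y_x-Y_{x_*}=\sum_it^i(x)e_i.$$

The equation $\nabla^gY_{x_*}=-\mathrm{Id}$ says that $d\mu^i=g(\cdot,e_i)$. Hence $\mu$ is a local isometry into $\mathbb R^D$. Since $E_\theta Y_X=0$, we have $\mu(\theta)=E_\theta t(X)$.

The score $IY_x$ is affine in $t(x)$. Integrating it along a path from a fixed $\theta_*$ gives

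$$\ell_x(\theta)-\ell_x(\theta_*)=\eta(\theta)\cdot t(x)-\psi(\theta).$$

The functions $\eta$ and $\psi$ are smooth, because $t$ takes $D+1$ affinely independent values. The symmetrized Kullback–Leibler divergence between $\theta$ and $\theta'$ equals $\{\eta(\theta)-\eta(\theta')\}\cdot\{\mu(\theta)-\mu(\theta')\}$. Identifiability therefore makes $\mu$ injective, and $\mu$ provides the coordinates in (C1).

**Type 2.** The set $\Theta_2$ is open by continuity. Suppose that it is empty. Let $M_\theta(h)$ be the symmetric solution of $MV+VM=\partial_hV$ at $\theta$. It is linear in $h$. Differentiate $A(\theta,\theta')V(\theta)A(\theta,\theta')=V(\theta')$ twice in $\theta'$, at $\theta'=\theta$. Since $Q_2\equiv0$, this gives

$$\partial_h^2V=2M_\theta(h)VM_\theta(h)\qquad\text{for all }\theta,h.\tag{10}$$

Along a line, (10) is a smooth second-order differential equation for $V$, namely the Wasserstein geodesic equation for Gaussian covariances [19]. Fix $\theta_0$, and write $V_0=V(\theta_0)$ and $M_0=M_{\theta_0}$. Substitution and uniqueness of solutions give, for small $h$,

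$$V(\theta_0+h)=B(h)V_0B(h),\qquad B(h)=\mathrm{Id}+M_0(h).\tag{11}$$

We next show that the matrices $M_0(h)$ commute. Take another direction $h'$, and put

$$P=M_0(h')B(h)^{-1},\qquad M=M_{\theta_0+h}(h').$$

At $\theta_0+h$, equation (11) gives $\partial_{h'}V=PV+VP^T$ and $\partial_{h'}^2V=2PVP^T$. The first identity shows that $(P-M)V$ is antisymmetric, so $\operatorname{tr}\{(P-M)VM\}=0$. The second identity and (10) then give

$$0=\operatorname{tr}(PVP^T)-\operatorname{tr}(MVM)=\operatorname{tr}\{(P-M)V(P-M)^T\}.$$

Hence $P=M$ is symmetric, which means that $M_0(h')$ commutes with $B(h)$.

After a rotation, therefore, $B(h)$ is diagonal, with entries $\beta_i=1+\sum_jl_{ij}h^j$. Writing $(w_{ij})=V_0^{-1}$, we have $I_{ij}=w_{ij}/(\beta_i\beta_j)$. By (8), $I$ is a Jacobian, so $\partial_jI_{ii}=\partial_iI_{ij}$. For $i\ne j$ and $\zeta=\beta_i/\beta_j$, this reads

$$2w_{ii}l_{ij}=w_{ij}(l_{ii}\zeta+l_{ji}\zeta^2).\tag{12}$$

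There are two cases.

- If $\beta_i\not\equiv\beta_j$, then $\zeta$ takes infinitely many values, and so $l_{ij}=w_{ij}l_{ii}=0$.
- If $\beta_i\equiv\beta_j$, then (12) and its version with $i,j$ exchanged give $w_{ii}l_{ij}=w_{ij}l_{ii}$ and $w_{jj}l_{ii}=w_{ij}l_{ij}$. Since $w_{ii}w_{jj}>w_{ij}^2$, we get $l_{ij}=l_{ii}=0$.

In both cases $l_{ij}=w_{ij}l_{ii}=0$. The indices with $l_{ii}=0$ thus form a constant block $\Sigma$ of $V$. Every other index forms its own block $(1+l_{ii}h^i)^2/w_{ii}$. After translating and possibly reflecting that coordinate, this block is $(\theta^i)^2/\kappa_i$, with $\theta^i>0$ and $\kappa_i=w_{ii}/l_{ii}^2$.

Near $\theta_0$, then, $V$ is the variance function of the family in (C2). This determines the family, by the usual argument [14]. Under $\theta_0$, the moment generating function of $t(X)$ at $\eta(\theta)-\eta(\theta_0)$ is $e^{\psi(\theta)-\psi(\theta_0)}$. By (8), it is determined near the origin by $V$. So $t(X)$ has the law in (C2) under $\theta_0$. Its laws under the other parameters are exponential tilts of this one, which preserve $\Sigma$, the shapes and independence. Thus (C2) holds.

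**Type 3.** The set $\Theta_3$ is open by continuity. If it is empty, then $V\nabla\log\pi$ is affine on the connected set $\Theta$. Hence $\partial_i\log\pi$ is affine for $i\le D_0$, and

$$\partial_j\log\pi=\Big(b_j+\sum_is_{ji}\theta^i\Big)\Big/(\theta^j)^2\qquad(j>D_0).$$

For $j>D_0$ and $i\ne j$, this gives $\partial_i\partial_j\log\pi=s_{ji}/(\theta^j)^2$. Computed in the opposite order, the same derivative does not depend on $\theta^j$. Therefore $s_{ji}=0$, and all these mixed derivatives vanish. Integration gives (C3).

**The analytic case.** If the complement of $\Theta_1$ has positive measure, then by Fubini's theorem, for almost every $x$, the analytic tensor $N_x$ vanishes on a set of positive measure. It then vanishes identically, and $\Theta_1$ is empty. For $j=2,3$, the mean coordinates are analytic by the construction above. So the coefficients of $Q_j$ are analytic and not all identically zero, and their common zero set is null. ∎

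### S.6 Proof of Theorem 3.1 and Corollary 3.1

(a) The limit follows from Proposition 3.2 and the central limit theorem. For $\theta_0\in\Theta_j$, the polynomial $\sum_kQ_j(z_k-\bar z)$ is not identically zero on the support of $(Z_1,\dots,Z_K)$. To see this, take $z_1=-z_2$ with $Q_j(z_1)\ne0$, and set the other arguments to zero. The zero set of this polynomial therefore has Gaussian measure zero.

(b) The $\xi_k$ are i.i.d., with all moments bounded uniformly in $m$. Also $EQ_j(\xi_1)=EQ_j(Z_1)$ and $Q_j(\bar\xi)=O_P(1/K)$. The limit follows from (7), Chebyshev's inequality and Proposition 3.2.

If $\theta_0\in\Theta_j$, some coordinate of $Q_j(Z_1)$ has positive variance. By Lyapunov's theorem, that coordinate of $\sqrt K\{\operatorname{ave}Q_j(\xi_k)-EQ_j(Z_1)\}$ has a nondegenerate normal limit. Hence $\sqrt K\,\|\operatorname{ave}Q_j(\xi_k-\bar\xi)\|$ is bounded away from zero in probability. The remainder $\sqrt K\,\tilde O(m^{-1/2})$ tends to zero when $K\le m^{1-\delta}$.

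(c) First take the full parameter space with the Euclidean distance. By (9) and (C3), $\Pi_k$ is a product measure. Its normal factor has a covariance that does not depend on $k$, and a mean that is affine in $t_k$. Its other factors are inverse gamma, with shapes that do not depend on $k$ and scales $n\kappa_jt_k^j+b_j$.

Let $T_k$ translate the normal block by the difference between the means under $\Pi_k$ and $\Pi_0$, and multiply each coordinate $j>D_0$ by

$$\frac{n\kappa_jt_k^j+b_j}{n\kappa_jt_0^j+b_j}.$$

Then $T_k\#\Pi_0=\Pi_k$ and $\operatorname{ave}T_k=\mathrm{id}$. Also $T_k=\nabla f_k$, for strictly convex quadratics $f_k$ that average to $\frac12\|\cdot\|^2$. Identity (4) applies to these $f_k$, with $G_k(u,v)\ge0$ and equality only at $v=T_k(u)$. Integrating (4) over couplings shows that $\Pi_0$ is the unique barycenter.

For general $\Theta$ and $d$, use these same maps in Steps 2 and 3 of S.3. They satisfy $\partial T_k=\mathrm{Id}+\tilde O(m^{-1/2})$ and $T_k(t_0)=t_k+\tilde O(1/n)$. Thus $T_k\#\rho$ is exactly $\Pi_k$ conditioned on a set that contains the ball of radius $\frac12\varepsilon\log n$ about $t_k$. The distances in (6) are now negligible, and so is $\tau$. Since $s=\lambda=0$, Lemma 3.1 shows that $\Delta_n$ is negligible.

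Corollary 3.1 follows from (c), and from (a) applied at a point of $\Theta_j$. ∎
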